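# Optimal Approximation Ratios for Structured-Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport (UOT) with maximum mean discrepancy (MMD) penalties yields sparse plans when the support is required to be independent in a matroid. Existing guarantees for this problem depend on an inverse condition number $\rho$. They are of order at most $\rho^2\log(1/\rho)$ for column-wise sparsity, and they vanish without $\ell_2$ regularization. We give a deterministic polynomial-time algorithm for arbitrary matroids. Up to a factor $1-\epsilon$, its approximation ratio is $\rho$ for every kernel and $1/(2-\rho)\ge 1/2$ for every non-negative kernel. Gaussian and inverse multiquadric kernels therefore admit an absolute constant ratio with no conditioning assumption. We prove that both ratios are optimal over their kernel classes unless $\mathrm P=\mathrm{NP}$. The algorithm maximizes a concave surrogate and rounds it without loss, using the log-concavity of matroid basis polynomials. We also extend the method to sparse regression and to smooth concave objectives.

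## 1. Introduction

Optimal transport compares two measures through a plan that moves mass from one to the other. When the plan is used as an alignment, a network or a routing rule, it often has to respect a budget on its non-zero entries. Liu et al. (2023) imposed such budgets in balanced transport, and Manupriya et al. (2024) did so for MMD-regularized UOT.

The latter work measures a plan by its gain over the zero plan. It shows that the best gain on a given support is a weakly submodular function of that support. The submodularity ratio is at least $\rho=u_{2K}/\tilde U_1$, a quotient of restricted strong concavity and smoothness constants. Greedy algorithms then give the ratio $1-e^{-\rho}$ for a global budget and $(1+1/\rho)^{-2}$ for column-wise budgets. The second bound has since been improved by the general algorithm of Fu et al. (2026).

All these bounds are weak when $\rho$ is small. In transport problems this is the usual case: different plans can share their marginals, so $\rho=0$ unless an $\ell_2$ term is added. We ask what can be guaranteed in this regime, and what the best dependence on $\rho$ is.

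**Contributions.** We answer both questions. Table 1 summarizes the ratios.

- For any matroid, we obtain the ratio $\rho$ for all kernels and $1/(2-\rho)$ for non-negative kernels (Theorem 3.2). The second class contains every kernel in the experiments of Manupriya et al. (2024). Both ratios exceed even the greedy bound for a global budget.
- We prove that improving either ratio by any constant is NP-hard, for every fixed rational $\rho\in[0,1)$ (Theorem 3.8).
- For global and column-wise budgets, a randomized version needs only $O(K/\epsilon)$ gradient evaluations, where $K$ is the total budget. It solves no inner transport problems.
- We bound the duality gap in advance (Proposition 3.7), and we obtain a ratio linear in $\rho$ for general smooth concave objectives (Theorem 3.9).

**Table 1.** Approximation ratios, omitting $\epsilon$. Bounds for weakly submodular functions are evaluated at submodularity ratio $\rho$.

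| Result | Constraint | Ratio | $\rho=0.1$ | $\rho\to0$ |
|---|---|---|---|---|
| Manupriya et al. (2024) | uniform | $1-e^{-\rho}$ | 0.095 | 0 |
| Manupriya et al. (2024) | matroid | $(1+1/\rho)^{-2}$ | 0.008 | 0 |
| Fujii (2020) | matroid | at most $\rho^2$ | 0.010 | 0 |
| Fu et al. (2026) | matroid | $1-\big(\frac{\rho}{2-\rho}\big)^{\rho^2/(2-2\rho)}$ | 0.016 | 0 |
| **This work**, any kernel | matroid | $\rho$ (optimal) | 0.100 | 0 |
| **This work**, non-negative kernel | matroid | $1/(2-\rho)$ (optimal) | 0.526 | 1/2 |

All proofs are in the appendix.

## 2. Preliminaries

We write $\mathbf 1_S$ for the indicator vector of a set $S$, $\mathbf 1_e$ for a coordinate vector, and $J$ for the all-ones matrix. The entrywise product is $\circ$. We put $a_+=\max\{a,0\}$ and $\|x\|_G^2=x^\top Gx$.

### 2.1 Optimal Transport

Let $\mu\in\mathbb R^m_+$ and $\nu\in\mathbb R^n_+$ be the source and target masses, and let $C\in\mathbb R_+^{m\times n}$ be a cost matrix. Let $G_1,G_2$ be the Gram matrices of a bounded universal kernel on the source and target points. Both are positive definite. For $\lambda_1>0$ and $\lambda_2\ge0$, the MMD-UOT objective of a plan $\gamma\ge0$ is
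$$
\mathcal U(\gamma)=\langle C,\gamma\rangle+\lambda_1\|\gamma\mathbf 1-\mu\|_{G_1}^2+\lambda_1\|\gamma^\top\mathbf 1-\nu\|_{G_2}^2+\frac{\lambda_2}{2}\|\gamma\|^2 .
$$
We view plans as vectors indexed by $V=[m]\times[n]$. A kernel is *non-negative* if all its values are non-negative.

### 2.2 Matroids and Submodularity

Let $\mathcal M=(V,\mathcal I)$ be a matroid of rank $K\ge1$, given by an independence oracle. Its base polytope is $P=\operatorname{conv}\{\mathbf 1_B:B\text{ a base}\}$. The feasible plans form the set
$$
\mathcal C=\{x\in\mathbb R_+^V:\operatorname{supp}(x)\in\mathcal I\}.
$$
A global budget corresponds to a uniform matroid $\mathcal M_1$. A budget for each column corresponds to a partition matroid $\mathcal M_2$.

Manupriya et al. (2024) maximize, over $S\in\mathcal I$, the function
$$
F(S)=\mathcal U(0)-\min\{\mathcal U(\gamma):\gamma\ge0,\ \operatorname{supp}(\gamma)\subseteq S\}.
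$$
Its submodularity ratio is the largest $\alpha\le 1$ such that $\sum_{e\in A}(F(S+e)-F(S))\ge\alpha\,(F(S\cup A)-F(S))$ for all $S$ and $A$.

### 2.3 Restricted Strong Concavity and Restricted Smoothness

For a differentiable concave $f$, consider the remainder $f(x)+\langle\nabla f(x),y-x\rangle-f(y)$. The constant $u_s$ is the largest $u$ for which the remainder is at least $\frac u2\|y-x\|^2$ whenever $x,y$ are non-negative and $s$-sparse. The constant $\tilde U_1$ is the smallest $U$ for which it is at most $\frac U2\|y-x\|^2$ whenever $x,y$ differ in one coordinate.

## 3. Proposed Method

Put $f=\mathcal U(0)-\mathcal U$. Maximizing $F$ over $\mathcal I$ is the problem
$$
\mathrm{OPT}=\max_{x\in\mathcal C}f(x),\qquad f(x)=\langle b,x\rangle-\tfrac12x^\top Qx,\qquad Q=H+\lambda_2I, \tag{1}
$$
where
$$
H_{(i,j),(i',j')}=2\lambda_1\big((G_1)_{ii'}+(G_2)_{jj'}\big),\qquad b_{ij}=2\lambda_1\big((G_1\mu)_i+(G_2\nu)_j\big)-C_{ij}.
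$$
Our algorithm applies to any instance of (1) in which $H\succeq0$, $\lambda_2\ge0$, the diagonal entries $d_e=Q_{ee}$ are positive, and $\mathrm{OPT}$ is finite. Define
$$
L=\max_e d_e,\qquad \rho=\lambda_2/L,\qquad \theta=\min\{x^\top Qx:x\in\mathcal C,\ \|x\|=1\}\ \ge\lambda_2 .
$$
The next lemma relates these quantities to those of earlier work.

**Lemma 3.1.** *The following hold for MMD-UOT.*

*(a) We have $\tilde U_1=L$. If $m,n\ge2$, then $u_{2K}=\lambda_2$, and so $\rho=u_{2K}/\tilde U_1$.*

*(b) We have $\theta\ge\lambda_2+2\lambda_1(\lambda_{\min}(G_1)+\lambda_{\min}(G_2))>0$.*

*(c) The submodularity ratio can be arbitrarily small, even for the Gaussian kernel.*

Part (a) corrects Lemma A2.1 of Manupriya et al. (2024), which asserts a positive strong concavity constant when $\lambda_2=0$. Part (c) shows that a sharper estimate of $\alpha$ cannot turn the existing bounds into an absolute constant. The proof is in Appendix A2.1. We can now state the main result.

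**Theorem 3.2.** *Let $\epsilon\in(0,1)$. For every matroid, a deterministic algorithm with running time polynomial in the size of the rational input and in $1/\epsilon$ returns $\hat x\in\mathcal C$ with the following properties.*

*(i) In all cases,*
$$
f(\hat x)\ge(1-\epsilon)\,\frac{\theta}{\theta+L-\lambda_2}\,\mathrm{OPT}\ \ge\ (1-\epsilon)\,\rho\,\mathrm{OPT}.
$$

*(ii) If $H$ is entrywise non-negative, as it is for a non-negative kernel, then*
$$
f(\hat x)\ge\frac{1-\epsilon}{2-\rho}\,\mathrm{OPT}\ \ge\ \frac{1-\epsilon}{2}\,\mathrm{OPT}.
$$

*For MMD-UOT with $\mathcal M_1$ or $\mathcal M_2$, a randomized algorithm attains the same bounds in expectation with $O(K(m^2+n^2)/\epsilon)$ arithmetic operations.*

Since $F(\operatorname{supp}\hat x)\ge f(\hat x)$, the bounds also hold for $F$. By Lemma 3.1(b), the first ratio in (i) is positive for every universal kernel, even when $\lambda_2=0$. Sections 3.1–3.4 describe the algorithm, and Appendix A2.6 completes the proof.

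### 3.1 A Concave Surrogate

For $x\ge0$ and $z\in P$, let
$$
R(x,z)=h(x)-\frac12\sum_{e\in V}\frac{d_ex_e^2}{z_e},\qquad h(x)=\langle b,x\rangle-\tfrac12\|x\|_H^2, \tag{2}
$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is jointly concave. Write $R^*$ for its supremum.

The usual perspective relaxation has $\lambda_2$ in place of $d_e$. The larger coefficient in (2) pays in advance for the variance of rounding. As a result $R^*$ may be smaller than $\mathrm{OPT}$, but only by a bounded factor.

**Lemma 3.3.** *We have $R^*\ge\frac{\theta}{\theta+L-\lambda_2}\mathrm{OPT}$. If $H$ is entrywise non-negative, then $R^*\ge\mathrm{OPT}/(2-\rho)$.*

See Appendix A2.2 for the proof.

### 3.2 Learning a Fractional Transport Plan

We maximize $R$ by a conditional gradient method. Each iteration computes one gradient and one maximum-weight base.

> **Algorithm 1.** Conditional gradient method for (2)
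>
> Set $x^0=0$, $z^0=\mathbf 1_B$ for any base $B$, and $T=\lceil 8(K+1)/\epsilon\rceil$. For $t=0,\dots,T-1$:
>
> 1. Compute $g=\nabla h(x^t)$.
> 2. Find a base $B_t$ maximizing $\sum_{e\in B_t}(g_e)_+^2/d_e$. Call the maximum $\sigma_t$.
> 3. Set $s_e=(g_e)_+/d_e$ for $e\in B_t$, and $s_e=0$ otherwise.
> 4. With $\eta_t=2/(t+2K+2)$, set $(x^{t+1},z^{t+1})=(1-\eta_t)(x^t,z^t)+\eta_t(s,\mathbf 1_{B_t})$.
>
> Return $(x^T,z^T)$.

**Lemma 3.4.** *Let $D_t=h(x^t)-\langle\nabla h(x^t),x^t\rangle+\sigma_t/2$ and $\bar D=\min_{t<T}D_t$. Then $\bar D\ge R^*$ and $R(x^T,z^T)\ge(1-\epsilon/2)\bar D$.*

The error is relative, and the number of iterations does not depend on the conditioning. The proof is in Appendix A2.3.

### 3.3 Rounding under a General Matroid

Fix $(x,z)$ with $R(x,z)$ finite, and put $w_e=x_e/z_e$. We look for a plan $w\circ\mathbf 1_B$, where $B$ is a base. Define
$$
A=\operatorname{diag}(w)H\operatorname{diag}(w)\succeq0,\qquad q(y)=\sum_e\big(b_ew_e-\tfrac12d_ew_e^2\big)y_e-\tfrac12y^\top Ay .
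$$
Since $x=w\circ z$ and $d_e=H_{ee}+\lambda_2$, substitution gives
$$
q(z)=R(x,z),\qquad f(w\circ\mathbf 1_B)=q(\mathbf 1_B)+\frac12\sum_{e\in B}A_{ee}. \tag{3}
$$
For $S\in\mathcal I$, let $P_S=\{y\in P:y_e=1\text{ for all }e\in S\}$ and
$$
\Phi(S)=\frac12\sum_{e\in S}A_{ee}+\max_{y\in P_S}q(y).
$$
By (3), $\Phi(\emptyset)\ge R(x,z)$, and $\Phi(B)=f(w\circ\mathbf 1_B)$ for every base $B$. We run the greedy algorithm on $\Phi$ instead of $F$.

> **Algorithm 2.** Greedy rounding
>
> Set $S=\emptyset$. While $|S|<K$, add to $S$ an element $e\notin S$ that maximizes $\Phi(S+e)$ subject to $S+e\in\mathcal I$. Return $\hat x=w\circ\mathbf 1_S$.

**Lemma 3.5.** *If $S\in\mathcal I$ and $|S|<K$, then some $e\notin S$ satisfies $S+e\in\mathcal I$ and $\Phi(S+e)\ge\Phi(S)$. Hence Algorithm 2 returns a plan with $f(\hat x)\ge R(x,z)$.*

The proof, in Appendix A2.4, uses a log-concave distribution on bases. The algorithm never computes or samples this distribution.

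### 3.4 Rounding for Global and Column-wise Budgets & Computational Cost

For $\mathcal M_1$ and $\mathcal M_2$, pivotal sampling (Deville & Tillé, 1998) can replace Algorithm 2. The covariance bound below is due to Chauvet & Ruiz-Gazen (2017). Appendix A2.5 describes the procedure and includes a short proof.

**Lemma 3.6.** *For $\mathcal M_1$ or $\mathcal M_2$ and $z\in P$, pivotal sampling draws in $O(|V|)$ operations a base $B$ with $\mathbb E\mathbf 1_B=z$ and $\operatorname{Cov}(\mathbf 1_B)\preceq\operatorname{diag}(z)$. Consequently $\mathbb E f(w\circ\mathbf 1_B)\ge R(x,z)$.*

For MMD-UOT, $(H\gamma)_{ij}=2\lambda_1((G_1\gamma\mathbf 1)_i+(G_2\gamma^\top\mathbf 1)_j)$, so a gradient costs $O(m^2+n^2)$ operations. Step 2 of Algorithm 1 selects the largest entries overall or in each column, which costs $O(mn)$. The total cost of Algorithm 1 and pivotal sampling is $O(K(m^2+n^2)/\epsilon)$.

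### 3.5 Dual Analysis

For $\lambda_2>0$, Manupriya et al. (2024) assess solutions numerically through a weak dual. For a general matroid, its objective reads
$$
\mathcal D(\boldsymbol\alpha,\boldsymbol\beta)=\langle\boldsymbol\alpha,\mu\rangle+\langle\boldsymbol\beta,\nu\rangle-\frac{\|\boldsymbol\alpha\|^2_{G_1^{-1}}+\|\boldsymbol\beta\|^2_{G_2^{-1}}}{4\lambda_1}-\max_{B\in\mathcal I}\sum_{(i,j)\in B}\frac{(\boldsymbol\alpha_i+\boldsymbol\beta_j-C_{ij})_+^2}{2\lambda_2}.
$$
Algorithm 1 supplies a dual point whose gap is bounded in advance.

**Proposition 3.7.** *Let $\gamma=x^t$ be an iterate with $D_t=\bar D$. Put $\boldsymbol\alpha=2\lambda_1G_1(\mu-\gamma\mathbf 1)$ and $\boldsymbol\beta=2\lambda_1G_2(\nu-\gamma^\top\mathbf 1)$. The output of the deterministic algorithm satisfies*
$$
\mathcal U(\hat x)-\mathcal D(\boldsymbol\alpha,\boldsymbol\beta)\le\Big(\frac1{(1-\epsilon)\rho}-1\Big)f(\hat x).
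$$

The proof is in Appendix A2.7.

### 3.6 Optimality of the Ratios

**Theorem 3.8.** *Fix rationals $\rho_0\in[0,1)$ and $\theta_0\in[\rho_0,1]$, and let $\epsilon>0$. On MMD-UOT instances with $n=1$, $L=1$, $\lambda_2=\rho_0$ and $\theta\ge\theta_0$, it is NP-hard to approximate $\mathrm{OPT}$ under a cardinality constraint within the ratio*
$$
\frac{\theta_0}{\theta_0+1-\rho_0}+\epsilon .
$$
*The kernel is bounded and universal on a finite space. When $\theta_0=1$, it is also non-negative.*

For $n=1$ the matroids $\mathcal M_1$ and $\mathcal M_2$ coincide, so the theorem covers both kinds of budget. It matches Theorem 3.2(i) over the whole parameter range. The choice $\theta_0=\rho_0$ gives the threshold $\rho_0$, and $\theta_0=1$ gives the threshold $1/(2-\rho_0)$. In particular, the threshold for non-negative kernels with $\lambda_2=0$ is exactly $1/2$. The proof is in Appendix A2.8.

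### 3.7 Other Sparse Problems

**Prototype selection.** The weighted MMD prototype objective of Gurumoorthy et al. (2019) has the form (1), with $H$ a Gram matrix. It therefore has a $(1/2-\epsilon)$-approximation for non-negative kernels.

**Regression.** Consider maximizing the explained variance, with predictor correlation matrix $Q$. Choose $0\le\lambda_2\le\lambda_{\min}(Q)$ and put $H=Q-\lambda_2I$. To allow signed coefficients, replace each element by two parallel copies, $b$ by $(b,-b)$, and $H$ by $\left(\begin{smallmatrix}H&-H\\-H&H\end{smallmatrix}\right)$. No feasible vector uses both copies, so the objective is preserved. Theorem 3.2(i) then gives, under any matroid, a ratio arbitrarily close to
$$
\frac{\lambda_{\min}(Q,K)}{\lambda_{\min}(Q,K)+1-\lambda_{\min}(Q)}\ \ge\ \lambda_{\min}(Q).
$$
Here $\lambda_{\min}(Q,K)$ is the smallest eigenvalue of a $K\times K$ principal submatrix. The proof of Theorem 3.8 allows signed vectors, so no better function of $\lambda_{\min}(Q)$ is achievable unless $\mathrm P=\mathrm{NP}$.

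**Concave objectives.** The method also applies beyond quadratics, with a two-coordinate smoothness constant.

**Theorem 3.9.** *Let $f:\mathbb R^V\to\mathbb R$ be differentiable, with $f(0)=0$ and $u_K>0$. Suppose we are given $u\ge0$ and $U>0$ such that*

- *$f+\frac u2\|\cdot\|^2$ is concave, and*
- *$f(x+v)\ge f(x)+\langle\nabla f(x),v\rangle-\frac U2\|v\|^2$ for all $x$ and all $v$ with at most one positive and at most one negative entry.*

*For every matroid, $O(K/\epsilon^2)$ conditional gradient iterations followed by pipage rounding return $\hat x\in\mathcal C$ with*
$$
f(\hat x)\ge(1-\epsilon)\frac{u_K}{u_K+U-u}\max_{\mathcal C}f .
$$
*The value $U=2\tilde U_1-u$ is always admissible.*

With $u=0$, the ratio is $(1+2\tilde U_1/u_K)^{-1}$ up to the factor $1-\epsilon$. This is always larger than $(1+\tilde U_1/u_{2K})^{-2}$. The proof is in Appendix A2.9.

## 4. Related Works

Das & Kempe (2018) proved the greedy ratio $1-e^{-\alpha}$ under a cardinality constraint, and Elenberg et al. (2018) bounded $\alpha$ through restricted strong concavity. For matroids, Chen et al. (2018) obtained $(1+1/\alpha)^{-2}$, and Thiery & Ward (2022) refined this with a second submodularity ratio. The bound of Fu et al. (2026) is the best we know of for general weakly submodular functions. It is at most $1-e^{-\alpha}<\alpha$, because $\ln\frac{2-\alpha}{\alpha}\le\frac{2-2\alpha}{\alpha}$. Fujii (2020) analyzed local search directly through restricted concavity and smoothness.

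These results cover objectives that ours do not, since we need concavity at dense points as well as sparse ones. A bound in terms of $\alpha$ can also be stronger on an individual instance where $\alpha$ happens to be large.

The surrogate (2) modifies the perspective, or $k$-support norm, relaxation of sparse ridge regression (Argyriou et al., 2012; Pilanci et al., 2015; Xie & Deng, 2020). Yi & Li (2026) round that relaxation, in one variant by pipage rounding, and obtain rank-dependent bounds for the minimization objective under a cardinality constraint. The idea of charging rounding variance to a convex quadratic program appears in Skutella (2001), and reweighted sampling goes back to Maurey (see Pisier, 1981). Axiotis & Sviridenko (2021) use added regularization to improve bicriteria sparsity bounds. Algorithm 1 is a generalized conditional gradient method (Bach, 2015). Lemma 3.5 rests on the theorem of Anari et al. (2021), and its conditioning calculation is the one behind trickle-down arguments (Oppenheim, 2018).

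Our reduction uses the partition gadget of Feige (1998). Paccagnan & Gairing (2021) used such gadgets to prove factor-two hardness for sums of squared loads. Our soundness argument must also handle freely chosen real weights and arbitrary supports. Lin et al. (2026) prove a bicriteria condition-number barrier for sparse least squares under a small-set expansion hypothesis. Under that hypothesis, their instances also exclude ratios above a constant multiple of $\rho$. Theorem 3.8 gives the exact threshold and assumes only $\mathrm P\ne\mathrm{NP}$.

## 5. Conclusion

We determined the approximation threshold for the gain in structured-sparse MMD-UOT. It is $\rho$ for general kernels and $1/(2-\rho)$ for non-negative kernels, and it is the same for a global budget as for arbitrary matroids. The lower bound concerns these kernel classes as a whole, so a particular kernel such as the Gaussian might admit a ratio above $1/2$. We leave this question and an empirical evaluation to future work.

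## A1. Background

We use the following published results.

**Log-concavity** (Anari et al., 2021). For every matroid, the polynomial $p(\xi)=\sum_{B\text{ base}}\prod_{e\in B}\xi_e$ is log-concave on the positive orthant.

**Quadratic programming.** A quadratic that is bounded above on a non-empty polyhedron attains its maximum there (Frank & Wolfe, 1956). Explicit rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The maximum of a rational concave quadratic over a matroid base polytope can be computed to additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (Grötschel et al., 1988).

**Pipage rounding** (Calinescu et al., 2011; Harvey & Olver, 2014). Let $\Psi$ be convex along every direction $\mathbf 1_e-\mathbf 1_{e'}$. Given $z\in P$ and a value oracle for $\Psi$, one can find in polynomial time a base $B$ with $\Psi(\mathbf 1_B)\ge\Psi(z)$.

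**Label Cover** (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance consists of a bi-regular bipartite graph with sides $\mathcal A$ and $\mathcal B$, alphabets $\Lambda_1$ and $\Lambda_2$, and a map $\pi_{av}:\Lambda_1\to\Lambda_2$ for each edge $(a,v)$. A labeling satisfies the edge if $\pi_{av}$ sends the label of $a$ to the label of $v$. For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies at most a $\delta$ fraction of the edges.

## A2. Proofs of the Theoretical Results

### A2.1 Proof of Lemma 3.1

(a) The remainder in Section 2.3 equals $\frac12\|y-x\|_Q^2$. Hence $\tilde U_1=L$ and $u_{2K}\ge\lambda_2$. The 2-sparse plans $x=\mathbf 1_{\{(1,1),(2,2)\}}$ and $y=\mathbf 1_{\{(1,2),(2,1)\}}$ have the same marginals. Thus $H(y-x)=0$, and $u_{2K}\le\lambda_2$.

(b) For $\gamma\ge0$, both $\|\gamma\mathbf 1\|^2$ and $\|\gamma^\top\mathbf 1\|^2$ are at least $\|\gamma\|^2$. The claim follows from $\|\gamma\|_H^2=2\lambda_1(\|\gamma\mathbf 1\|_{G_1}^2+\|\gamma^\top\mathbf 1\|_{G_2}^2)$.

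(c) Take the kernel $e^{-(s-t)^2/2}$ and source points $-\delta,0,\delta$ with $\mu=(\frac12,0,\frac12)$. Take one target of mass $1$, and let $C=0$, $\lambda_1=1$, $\lambda_2=0$. Let $\psi_-,\psi_0,\psi_+$ be vectors with Gram matrix $G_1+J$. They are linearly independent.

Write $\psi_\pm=\bar\psi\pm\chi$. Then $\mathcal U(x)=\|\sum_ix_i\psi_i-\bar\psi\|^2$, and by symmetry $\chi$ is orthogonal to $\psi_0$ and $\bar\psi$. Let $r\ne0$ be the component of $\bar\psi$ orthogonal to $\psi_0$. Since $\langle\bar\psi,\psi_0\rangle>0$, the best plan supported on the middle point has $\mathcal U=\|r\|^2$.

Adding both outer points gains $\|r\|^2$. Adding one of them gains at most $\langle r,r\pm\chi\rangle^2/\|r\pm\chi\|^2\le\|r\|^4/\|\chi\|^2$. Therefore
$$
\alpha\le\frac{2\|r\|^2}{\|\chi\|^2}\le\frac{2\|\bar\psi-\psi_0\|^2}{\|\chi\|^2}=\frac{2(3+e^{-2\delta^2}-4e^{-\delta^2/2})}{1-e^{-2\delta^2}}=O(\delta^2).\qquad\square
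$$

### A2.2 Proof of Lemma 3.3

Since $R^*\ge0$, we may assume $\mathrm{OPT}>0$. Let $x^*$ be optimal for (1), and let $B$ be a base containing its support. The function $t\mapsto f(tx^*)$ is maximized at $t=1$, so
$$
a:=\|x^*\|_Q^2=\langle b,x^*\rangle=2\,\mathrm{OPT}.
$$
Put $c=\sum_eH_{ee}(x_e^*)^2$. Then $R(tx^*,\mathbf 1_B)=ta-\frac{t^2}{2}(a+c)$. The choice $t=a/(a+c)$ gives
$$
R^*\ge\frac{a}{a+c}\,\mathrm{OPT}.
$$
The first claim follows from $a\ge\theta\|x^*\|^2$ and $c\le(L-\lambda_2)\|x^*\|^2$.

If $H$ is entrywise non-negative, then $a\ge\sum_ed_e(x_e^*)^2$, because $x^*\ge0$. Also $H_{ee}=d_e-\rho L\le(1-\rho)d_e$. Hence $c\le(1-\rho)a$, which gives the second claim. $\square$

### A2.3 Proof of Lemma 3.4

Fix an iteration and omit its index.

*Upper bound.* Let $y\ge0$ and $z'\in P$. Concavity gives $h(y)\le h(x)-\langle g,x\rangle+\langle g,y\rangle$. For each $e$,
$$
g_ey_e-\frac{d_ey_e^2}{2z'_e}\le z'_e\,\frac{(g_e)_+^2}{2d_e}.
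$$
The right-hand sides sum to at most $\sigma/2$, since $z'$ is a convex combination of bases. Thus $R(y,z')\le D_t$, and $\bar D\ge R^*\ge0$.

*Progress.* We have $\langle g,s\rangle=\sum_ed_es_e^2=\sigma$. Expanding $h$ and using the convexity of the sum in (2),
$$
\begin{aligned}
R(x^{t+1},z^{t+1})&\ge h(x)+\eta\langle g,s-x\rangle-\frac{\eta^2}2\|s-x\|_H^2-\frac{1-\eta}2\sum_e\frac{d_ex_e^2}{z_e}-\frac{\eta\sigma}2\\
&=(1-\eta)R(x,z)+\eta D_t-\frac{\eta^2}{2}\|s-x\|_H^2 .
\end{aligned}\tag{A1}
$$
The vector $s$ is $K$-sparse, so $\|s\|_H\le\sum_es_e\sqrt{H_{ee}}\le\sqrt{K\sigma}$. Also $2D_t=\|x\|_H^2+\sigma$. With $c=K+1$, the Cauchy–Schwarz inequality gives
$$
\|s-x\|_H^2\le\big(\sqrt{K\sigma}+\|x\|_H\big)^2\le2cD_t .
$$
The last two terms of (A1) therefore sum to at least $\eta(1-c\eta)D_t$. This is at least $\eta(1-c\eta)\bar D$, because $c\eta_t\le1$. So $\Delta_t=\bar D-R(x^t,z^t)$ satisfies
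$$
\Delta_{t+1}\le(1-\eta_t)\Delta_t+c\eta_t^2\bar D .
$$

We claim that $\Delta_t\le4c\bar D/(t+2c)$. This holds at $t=0$, where $\Delta_0=\bar D$. With $\tau=t+2c$, the inductive step is
$$
\Delta_{t+1}\le4c\bar D\,\frac{\tau-1}{\tau^2}\le\frac{4c\bar D}{\tau+1}.
$$
The choice of $T$ gives $\Delta_T\le\epsilon\bar D/2$. $\square$

### A2.4 Proof of Lemma 3.5

Let $r=K-|S|\ge1$ and $W=\{e\notin S:S+e\in\mathcal I\}$. For $v\in\mathbb R^V$, draw a base $B\supseteq S$ with probability proportional to $\exp\langle v,\mathbf 1_B\rangle$. Let $y=y(v)$ and $\Sigma$ be the mean and covariance of $\mathbf 1_B$.

We have $y_e>0$ on $W$. The matrix $\Sigma$ vanishes outside $W\times W$. Since $|B\cap W|=r$ always, $\sum_{e\in W}y_e=r$ and $\Sigma\mathbf 1_W=0$. Let $Y$ be the diagonal matrix with entries $y_e$ on $W$ and zeros elsewhere, and let $Y^{-1}$ denote its inverse on $W$.

*Step 1: a covariance bound.* Let $p$ be the basis polynomial of $\mathcal M/S$. By Appendix A1, the function $\xi\mapsto\log p\big((\exp(v_e)\xi_e)_{e\in W}\big)$ is concave. At $\xi=\mathbf 1$, its Hessian has off-diagonal entries $\Sigma_{ee'}$ and diagonal entries $-y_e^2=\Sigma_{ee}-y_e$. Hence $0\preceq\Sigma\preceq Y$. The eigenvalues of $Y^{-1/2}\Sigma Y^{-1/2}$ thus lie in $[0,1]$, and so do their squares. It follows that
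$$
\Sigma Y^{-1}\Sigma\preceq Y. \tag{A2}
$$

*Step 2: conditioning on one element.* For $e\in W$, put
$$
y^e=\mathbb E[\mathbf 1_B\mid e\in B]=y+\Sigma\mathbf 1_e/y_e\ \in P_{S+e}.
$$
Choose $e\in W$ with probability $y_e/r$. Then $y^e$ has mean $y+\Sigma\mathbf 1_W/r=y$ and covariance $\Sigma Y^{-1}\Sigma/r$. By (A2) and $A\succeq0$,
$$
\mathbb E_e\Big[q(y^e)+\tfrac12A_{ee}\Big]=q(y)+\frac1{2r}\big\langle A,\ Y-\Sigma Y^{-1}\Sigma\big\rangle\ge q(y).
$$
Consequently, for every $v$,
$$
\max_{e\in W}\Phi(S+e)\ge\frac12\sum_{e\in S}A_{ee}+q(y(v)). \tag{A3}
$$

*Step 3: the points $y(v)$ are dense in $P_S$.* Fix $\bar y\in P_S$ and let
$$
\psi(v)=\log\sum_{B\supseteq S}\exp\langle v,\mathbf 1_B-\bar y\rangle .
$$
Since $\bar y$ is a convex combination of these $\mathbf 1_B$, we have $\psi\ge0$. Moreover $\nabla\psi(v)=y(v)-\bar y$. For $\delta>0$, a minimizer $v$ of $\psi+\delta\|\cdot\|^2$ satisfies $\delta\|v\|^2\le\psi(0)$ and $\nabla\psi(v)=-2\delta v$. Thus $\|y(v)-\bar y\|\le2\sqrt{\delta\psi(0)}$, which tends to $0$ with $\delta$.

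Taking the supremum over $v$ in (A3) now gives $\max_{e\in W}\Phi(S+e)\ge\Phi(S)$. The claim about Algorithm 2 follows from (3). $\square$

### A2.5 Proof of Lemma 3.6

For $\mathcal M_2$ we sample the columns independently. It therefore suffices to treat one vector $z\in[0,1]^N$ with integer sum. We construct $X\in\{0,1\}^N$ with the same sum, with mean $z$, and with
$$
\operatorname{Var}\langle v,X\rangle\le\sum_ez_ev_e^2\qquad\text{for all }v. \tag{A4}
$$

If $z$ is integral, take $X=z$. Otherwise at least two coordinates are fractional, say $z_1$ and $z_2$. Replace them by one coordinate $z_*$ and sample recursively, obtaining $X_*$ in that coordinate. Then recover $(X_1,X_2)$ using an independent vector $\omega\in\{(1,0),(0,1)\}$, as follows.

- If $z_1+z_2\le1$, take $z_*=z_1+z_2$, $\Pr[\omega_i=1]=z_i/z_*$, and $(X_1,X_2)=X_*\omega$.
- Otherwise let $p_i=1-z_i$. Take $z_*=1-p_1-p_2$, $\Pr[\omega_i=1]=p_i/(p_1+p_2)$, and $(X_1,X_2)=(1,1)-(1-X_*)\omega$.

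Both cases preserve the sum and the means, and each merge takes constant time.

Let $v_*$ and $\tau$ be the mean and variance of $v_1\omega_1+v_2\omega_2$. Given the recursive sample, $v_1X_1+v_2X_2$ has mean $v_*X_*$ plus a constant. Its expected conditional variance is $z_*\tau$ in the first case and $(1-z_*)\tau$ in the second. By induction and the law of total variance, (A4) follows once we bound this quantity plus $z_*v_*^2$ by $z_1v_1^2+z_2v_2^2$.

In the first case the two are equal. In the second case,
$$
z_*v_*^2+\frac{p_1p_2}{p_1+p_2}(v_1-v_2)^2\le z_*(v_1^2+v_2^2)+p_2v_1^2+p_1v_2^2=z_1v_1^2+z_2v_2^2,
$$
by Cauchy–Schwarz and because $v_*$ is a convex combination of $v_1$ and $v_2$. This proves (A4). Finally, (3) gives
$$
\mathbb Ef(w\circ\mathbf 1_B)=q(z)+\tfrac12\big\langle A,\operatorname{diag}(z)-\operatorname{Cov}(\mathbf 1_B)\big\rangle\ge R(x,z).\qquad\square
$$

### A2.6 Proof of Theorem 3.2

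Run Algorithm 1 and put $R_T=R(x^T,z^T)$, which is non-negative by Lemma 3.4. Each iteration applies an affine map whose rational coefficients have polynomial size. The iterates therefore have polynomial bit length.

If $R_T=0$, return $\hat x=0$. Otherwise run Algorithm 2, computing each value of $\Phi$ to additive error $\delta=\epsilon R_T/(4K)$. There are at most $K|V|$ such computations. Each takes polynomial time, since $P_S$ is a copy of the base polytope of $\mathcal M/S$. By Lemma 3.5, each of the $K$ steps decreases $\Phi$ by at most $2\delta$.

In both cases, Lemma 3.4 yields
$$
f(\hat x)\ge(1-\epsilon/2)R_T\ge(1-\epsilon)\bar D\ge(1-\epsilon)R^*. \tag{A5}
$$
Lemma 3.3 now gives (ii) and the first inequality of (i). The second inequality of (i) follows from $\theta\ge\lambda_2$.

For the randomized algorithm, use Lemma 3.6 in place of Lemma 3.5, together with the operation count of Section 3.4. $\square$

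### A2.7 Proof of Proposition 3.7

At the stated dual point, $\boldsymbol\alpha_i+\boldsymbol\beta_j-C_{ij}=(b-H\gamma)_{ij}=g_{ij}$. Also
$$
\langle\boldsymbol\alpha,\mu\rangle-\frac1{4\lambda_1}\|\boldsymbol\alpha\|^2_{G_1^{-1}}=\lambda_1\big(\|\mu\|_{G_1}^2-\|\gamma\mathbf 1\|_{G_1}^2\big),
$$
and the same identity holds for $\boldsymbol\beta$. Since $\rho d_e\le\lambda_2$ and $\rho\le1$,
$$
\mathcal U(0)-\mathcal D(\boldsymbol\alpha,\boldsymbol\beta)=\tfrac12\|\gamma\|_H^2+\max_{B\in\mathcal I}\sum_{e\in B}\frac{(g_e)_+^2}{2\lambda_2}\le\frac{\bar D}{\rho}.
$$
By (A5), $\bar D\le f(\hat x)/(1-\epsilon)$. Subtracting $f(\hat x)=\mathcal U(0)-\mathcal U(\hat x)$ proves the claim. $\square$

### A2.8 Proof of Theorem 3.8

We first establish a gap for sparse quadratic forms.

**Lemma A2.1.** *Fix $\zeta\in(0,1)$. The input is an integer $K\ge1/\zeta$ and a rational symmetric matrix $M$ with non-negative entries, unit diagonal and $M\succeq J/K$. It is NP-hard to distinguish the following cases.*

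- *Yes: some set $S$ of size $K$ has $\mathbf 1_S^\top M\mathbf 1_S=K$.*
- *No: every real $K$-sparse vector $x$ has $x^\top Mx\ge(2-\zeta)\langle\mathbf 1,x\rangle^2/K$.*

*Proof.* Choose $\xi\in(0,1)$ with $\frac1{2-\xi}+\xi\le\frac1{2-\zeta}$. Take a Label Cover instance with soundness $\xi^4$, and set $K=|\mathcal A|$. By taking disjoint copies we may assume $K\ge1/\zeta$.

*Construction.* Draw $v\in\mathcal B$ uniformly. Independently for each $\tau\in\Lambda_2$, draw a uniform neighbor $\omega(\tau)$ of $v$. For $e=(a,\ell)\in\mathcal A\times\Lambda_1$, let $\phi_e$ be the indicator of the event that $a$ is adjacent to $v$ and $\omega(\pi_{av}(\ell))=a$. Bi-regularity gives $\mathbb E\phi_e=1/K$. Define
$$
M_{ee'}=K\,\mathbb E[\phi_e\phi_{e'}].
$$
Given $v$, each entry involves at most two of the variables $\omega(\tau)$, so $M$ is computable in polynomial time. It is non-negative and has unit diagonal. For a real vector $x$, the variable $Z=\sum_ex_e\phi_e$ satisfies
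$$
\mathbb EZ=\langle\mathbf 1,x\rangle/K,\qquad x^\top Mx=K\,\mathbb EZ^2. \tag{A6}
$$
In particular $M\succeq J/K$.

*Completeness.* Suppose a labeling satisfies every edge, and let $S$ be the set of pairs $(a,\ell)$ that it uses. All neighbors of $v$ project to the label $\tau_v$ of $v$, and exactly one of them equals $\omega(\tau_v)$. So $Z\equiv1$ for $x=\mathbf 1_S$, and (A6) gives the Yes case.

*Soundness.* Suppose every labeling satisfies at most a $\xi^4$ fraction of the edges, and let $x$ be $K$-sparse. The lists $\mathcal L_a=\{\ell:x_{(a,\ell)}\ne0\}$ have average size at most $1$. Let $p_{v\tau}$ be the fraction of neighbors $a$ of $v$ with $\tau\in\pi_{av}(\mathcal L_a)$, and put $p_v=\sum_\tau p_{v\tau}$. By bi-regularity, $\mathbb E_vp_v\le1$.

Call $v$ *bad* if $p_{v\tau}>\xi$ for some $\tau$, and *good* otherwise. Let $\beta$ be the fraction of bad vertices. We first show that $\beta\le\xi$.

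Label each bad $v$ by some $\tau_v$ with $p_{v\tau_v}>\xi$. Label each $a$ that has a non-empty list by a uniform element of $\mathcal L_a$, and label the other vertices arbitrarily. Let $E'$ be the set of edges $(a,v)$ with $v$ bad and $\tau_v\in\pi_{av}(\mathcal L_a)$. A uniform edge lies in $E'$ with probability at least $\beta\xi$. If $\beta>0$, then by Cauchy–Schwarz the expected fraction of satisfied edges is at least
$$
\mathbb E\Big[\frac{\mathbf 1_{E'}}{|\mathcal L_a|}\Big]\ge\frac{\Pr[E']^2}{\mathbb E[\mathbf 1_{E'}|\mathcal L_a|]}\ge\beta^2\xi^2 .
$$
Hence $\beta\le\xi$.

Now condition on a good $v$. Then $Z=\sum_\tau Z_\tau$, where $Z_\tau$ is the sum of $x_{(a,\ell)}$ over $a=\omega(\tau)$ and $\ell\in\pi_{av}^{-1}(\tau)$. The $Z_\tau$ are independent, and $Z_\tau\ne0$ with probability at most $p_{v\tau}\le\xi$. Cauchy–Schwarz gives $(\mathbb EZ_\tau)^2\le p_{v\tau}\mathbb EZ_\tau^2$, and so
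$$
(1-\xi)(\mathbb EZ_\tau)^2\le p_{v\tau}\operatorname{Var}Z_\tau .
$$
Take square roots, sum over $\tau$, and apply Cauchy–Schwarz again. This gives
$$
\sqrt{1-\xi}\;\big|\mathbb E[Z\mid v]\big|\le\sqrt{p_v\operatorname{Var}(Z\mid v)} .
$$

Put $\bar Z=\mathbb E[\mathbf 1_{\rm good}Z]$. Averaging the last inequality over $v$ and using $\mathbb E_vp_v\le1$, we get
$$
(1-\xi)\bar Z^2\le\mathbb E[\mathbf 1_{\rm good}\operatorname{Var}(Z\mid v)].
$$
Jensen's inequality gives $\bar Z^2\le\mathbb E[\mathbf 1_{\rm good}\mathbb E[Z\mid v]^2]$. Adding the two bounds,
$$
(2-\xi)\bar Z^2\le\mathbb E[\mathbf 1_{\rm good}Z^2].
$$
For the bad vertices, $(\mathbb E[\mathbf 1_{\rm bad}Z])^2\le\xi\,\mathbb E[\mathbf 1_{\rm bad}Z^2]$, since $\beta\le\xi$. Combining the two parts by Cauchy–Schwarz,
$$
(\mathbb EZ)^2\le\Big(\frac1{2-\xi}+\xi\Big)\mathbb EZ^2\le\frac{\mathbb EZ^2}{2-\zeta}.
$$
By (A6), this is the No case. $\square$

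*Proof of Theorem 3.8.* Take $(M,K)$ from Lemma A2.1 for a small rational $\zeta$. Define
$$
H_0=(1-\rho_0)M-(1-\theta_0)\frac JK,\qquad \kappa=\frac{\zeta(1-\rho_0)}K,\qquad c=\zeta(1-\rho_0)-\kappa+\frac{(1-\zeta)(1-\theta_0)}K .
$$
We have $H_0\succeq0$, because $M\succeq J/K$ and $\theta_0\ge\rho_0$. We have $0<c\le2\zeta$, because $K\ge1/\zeta>1$.

*The transport instance.* Use one source point for each row of $M$, one target point, and the budget $K$. Set
$$
G_1=(1-\zeta)H_0+cI,\qquad G_2=(\kappa),\qquad\lambda_1=\tfrac12,\qquad\lambda_2=\rho_0,\qquad\nu=1 .
$$
The block-diagonal matrix $G_1\oplus G_2$ is positive definite, so it defines a bounded universal kernel on these points. This kernel is non-negative if $\theta_0=1$.

Let $\mu$ minimize $\mu^\top G_1\mu$ over the probability simplex. It is computable in polynomial time. By first-order optimality, every entry of $G_1\mu$ is at least $\mu^\top G_1\mu>0$. We may therefore take $C=G_1\mu$ as the cost. In the notation of (1),
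$$
b=\kappa\mathbf 1,\qquad Q=(1-\zeta)H_0+(c+\rho_0)I+\kappa J .
$$

*Its parameters.* The choice of $c$ makes every diagonal entry of $Q$ equal to $1$, so $L=1$. For $x\in\mathcal C$ we have $x^\top Mx\ge\|x\|^2$ and $\|x\|^2\le x^\top Jx\le K\|x\|^2$. Since $c+\kappa\ge\zeta(\theta_0-\rho_0)$,
$$
x^\top Qx\ge\big((1-\zeta)(\theta_0-\rho_0)+c+\rho_0+\kappa\big)\|x\|^2\ge\theta_0\|x\|^2 .
$$
Thus $\theta\ge\theta_0$.

*The gap.* For $x\neq0$, we have $\max_t f(tx)=\kappa^2\langle\mathbf 1,x\rangle^2/(2x^\top Qx)$. In the Yes case,
$$
\mathbf 1_S^\top Q\mathbf 1_S=\big((1-\zeta)(\theta_0-\rho_0)+c+\rho_0+\kappa K\big)K\le(\theta_0+3\zeta)K,
$$
and so
$$
\mathrm{OPT}\ge\frac{\kappa^2K}{2(\theta_0+3\zeta)} .
$$
In the No case, let $x$ be any real $K$-sparse vector. Using $\|x\|^2\ge\langle\mathbf 1,x\rangle^2/K$,
$$
x^\top Qx\ge(1-\zeta)\big(\rho_0+(1-\rho_0)(2-\zeta)-(1-\theta_0)\big)\frac{\langle\mathbf 1,x\rangle^2}K\ge(1-\zeta)(\theta_0+1-\rho_0-\zeta)\frac{\langle\mathbf 1,x\rangle^2}K ,
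$$
and so
$$
\mathrm{OPT}\le\frac{\kappa^2K}{2(1-\zeta)(\theta_0+1-\rho_0-\zeta)} .
$$
As $\zeta\to0$, the quotient of the No bound by the Yes bound tends to $\theta_0/(\theta_0+1-\rho_0)$. A sufficiently small constant $\zeta$ proves the theorem. $\square$

### A2.9 Proof of Theorem 3.9

Put $h=f+\frac u2\|\cdot\|^2$. The assumptions imply $u\le\tilde U_1\le U$. For $v\neq 0$, the point $x+v$ is the average of the points $x+\|v\|_1\operatorname{sign}(v_e)\mathbf 1_e$ with weights $|v_e|/\|v\|_1$. Concavity of $h$ and smoothness along coordinates therefore give
$$
h(x+v)\ge h(x)+\langle\nabla h(x),v\rangle-\frac{\tilde U_1-u}{2}\|v\|_1^2 . \tag{A7}
$$
For 2-sparse $v$ we have $\|v\|_1^2\le2\|v\|^2$. This shows that $U=2\tilde U_1-u$ is admissible.

*The surrogate.* Define $R$ by (2), with this $h$ and with $d_e=U$ for all $e$. Let $x^*$ be optimal, let $B$ be a base containing its support, and put $t=u_K/(u_K+U-u)\in(0,1]$. Strong concavity on the segment $[0,x^*]$ gives
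$$
R(tx^*,\mathbf 1_B)=f(tx^*)-\frac{U-u}2t^2\|x^*\|^2\ge tf(x^*)+\frac t2\big(u_K(1-t)-(U-u)t\big)\|x^*\|^2=tf(x^*).
$$
It remains to find $\hat x\in\mathcal C$ with $f(\hat x)\ge(1-\epsilon)R^*$.

*Optimization.* Run Algorithm 1 with the constant step $\eta=\epsilon/(8K)$ for $T=\lceil16K/\epsilon^2\rceil$ iterations. Write $R_t=R(x^t,z^t)$ and $p_t=U\sum_e(x^t_e)^2/z^t_e$.

The proof that $D_t\ge R^*$ in Appendix A2.3 uses only concavity, so it still applies. Concavity and $h(0)=0$ also give $D_t\ge\sigma_t/2$. By Cauchy–Schwarz, $U\|s\|_1^2\le K\sigma_t$ and $U\|x^t\|_1^2\le Kp_t$. Using (A7) in place of the exact expansion in (A1), we obtain
$$
R_{t+1}\ge(1-\eta)R_t+\eta D_t-\eta^2K(\sigma_t+p_t).
$$
By convexity, $p_{t+1}\le(1-\eta)p_t+\eta\sigma_t$, and $p_0=0$. Hence $\sum_{t<T}p_t\le\sum_{t<T}\sigma_t\le2\sum_{t<T}D_t$. Summing the displayed inequality over $t<T$ and using $R_0=0$,
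$$
R_T+\eta\sum_{t<T}R_t\ge\eta(1-4K\eta)\sum_{t<T}D_t\ge\eta T(1-\epsilon/2)R^*.
$$
Since $\eta T\ge2/\epsilon$, the best iterate $(x,z)$ satisfies
$$
R(x,z)\ge\frac{\eta T}{1+\eta T}(1-\epsilon/2)R^*\ge(1-\epsilon)R^*.
$$

*Rounding.* With $w_e=x_e/z_e$, let
$$
\Psi(y)=f(w\circ y)+\frac U2\|w\circ y\|^2-\frac U2\sum_ew_e^2y_e .
$$
The vector $w\circ(\mathbf 1_e-\mathbf 1_{e'})$ has at most one positive and at most one negative entry. By the smoothness assumption, $\Psi$ is therefore convex along $\mathbf 1_e-\mathbf 1_{e'}$. Also $\Psi(z)\ge R(x,z)$, because $U\ge u$. Pipage rounding returns a base $B$ with
$$
f(w\circ\mathbf 1_B)=\Psi(\mathbf 1_B)\ge\Psi(z)\ge(1-\epsilon)R^*.\qquad\square
$$
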